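# LOWER BOUNDS FOR CONDITIONAL SIMULATION OF SHOT NOISE COX PROCESSES

Claude

*Autonomous unpublished manuscript*

### Abstract

Møller and Torrisi gave conditions under which a Metropolis–Hastings algorithm for conditional simulation of a generalised shot noise Cox process is geometrically ergodic. We show that this cannot be improved to a polynomial bound valid for all data. Fix a Thomas or Matérn cluster process in dimension $d\ge2$, with centre intensity $\kappa$, bandwidth $b$, and mean cluster size $\gamma$, and suppose that $\lambda=\kappa b^de^{-\gamma}$ is below a constant depending only on $d$. Then there are patterns of $m$ points for which every Markov chain that changes a bounded number of centres per step needs $\exp(c\sqrt m)$ steps. Moreover, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples the partition of the data into clusters, even roughly, or approximates the likelihood within a factor $\exp(m^{1-\eta})$ for fixed $\eta>0$. These are worst-case results. They hold for patterns whose points are at least one bandwidth apart and far from the boundary of the window. For such patterns and large $\lambda$, the partition can be sampled approximately in polynomial time. The same results hold, with another definition of $\lambda$, for shot noise G Cox processes with a Gaussian or uniform kernel.

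*Keywords:* Conditional simulation; geometric ergodicity; likelihood; Matérn cluster process; mixing time; NP-hardness; Pirogov–Sinai theory; shot noise Cox process; Thomas process

2020 Mathematics Subject Classification: Primary 60G55; 62M30; 68Q17. Secondary 60K35; 65C40

## 1. Introduction

Likelihood and Bayesian inference for Cox cluster processes relies on simulating the unobserved cluster centres given the observed points [17], [19], [25], [27]. The algorithms in use are known to converge, and the likelihood is routinely called intractable. As far as we know, however, no lower bound on the cost of either task has been established for the standard models.

In this paper, $X$ is a Cox process on $\mathbb R^d$, $d\ge2$, with random intensity
$$Z(\xi)=\sum_j\gamma_jb^{-d}k\bigl((\xi-c_j)/b\bigr).\tag{1}$$
Here $\Phi=\{(c_j,\gamma_j)\}$ is a Poisson process with intensity measure $dc\,d\chi(\gamma)$, the bandwidth $b$ is fixed, and $k$ is either the standard Gaussian density or the uniform density on the unit ball. We consider Neyman–Scott processes and shot noise G Cox processes. They are the simplest of the generalised shot noise Cox processes of Møller and Torrisi [18], so lower bounds for them limit what can be proved for the whole class.

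Propositions 5 and 6 of [18], which extend a result of [17], give conditions for geometric ergodicity of a birth–death–move algorithm for $\Phi$ given $X\cap W=x$. They leave open how the rate depends on the number $m$ of data points. We study this question for this and other algorithms, with the model held fixed. The results depend on one parameter $\lambda$, defined in Section 2.3. For a Neyman–Scott process, $\lambda=\kappa b^de^{-\gamma}$ is the mean number of centres without offspring in a cube of side $b$. For patterns whose points are at least $b$ apart and far from the boundary of $W$, we find constants $0<\lambda_0<\lambda_1$ with the following properties.

(i) If $\lambda\le\lambda_0$, there are patterns for which any Markov chain that changes a bounded number of centres per step needs $\exp(c\sqrt m)$ steps (Proposition 2).

(ii) If $\lambda\le\lambda_0$ and $\mathrm{NP}\ne\mathrm{RP}$, no polynomial-time algorithm can, for all such patterns, sample the partition into clusters or approximate the likelihood, even very crudely (Proposition 3, our main result).

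(iii) If $\lambda\ge\lambda_1$ and the parameters are rational, the partition can be sampled approximately in polynomial time (Proposition 4).

In particular, (i) and (ii) apply to the planar Thomas and Matérn cluster processes whenever $\gamma\ge\log(\kappa b^2)+C$, where $C$ is an absolute constant.

Section 2 discusses earlier work and introduces the models. In Section 3 we construct point patterns whose conditional distribution encodes an Ising model. Section 4 contains the proofs of (i) to (iii), and Section 5 discusses what remains open.

## 2. Background

### 2.1. Motivation and earlier work

(a) Besides the algorithm of [17] and [18], there are coupling-from-the-past algorithms [25], collapsed Gibbs samplers [27], and split–merge algorithms [26] for cluster processes. Hong and Shelton [12] point out that no mixing bound is available for their sampler.

(b) Covering by discs [9] and $k$-means clustering [15] are NP-hard in the plane. These optimisation problems correspond to the limit $\lambda\to0$. For finite Gaussian mixtures, Tosh and Dasgupta proved slow mixing of a Gibbs sampler [23] and, with the dimension as part of the input, hardness of posterior sampling [24]. Zanella [30] related a spatial partition model to hard matching problems with general weights. None of these results concerns a fixed model of the form (1).

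(c) The closest result known to us is that of Goldberg, Jerrum, and McQuillan [10]: the hard-core partition function on planar graphs is hard to approximate at a fixed large activity. See [11] for recent developments. Like them, and like Sly [21], we store each bit in the phase of a large gadget. This is needed because at fixed parameters local errors occur with positive density. In our setting, however, there is no graph to be designed freely. All weights are determined by Euclidean distances, and for the Gaussian kernel any set of points may form a cluster.

(d) We use the contour method of Pirogov and Sinai [20], [29], Dobrushin's idea of comparing two phases by a translation [8], and an expansion into bulk, side, and corner terms as in [3]. The passage from independent sets to Ising ground states is Barahona's [2]. Contours were used to prove slow mixing of lattice models in [4].

### 2.2. Assumptions and other preliminaries

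We take $b$ as the unit of length. Let $K_W(c)=\int_Wk(\xi-c)\,d\xi$ and $M_n(s)=\int\gamma^ne^{-s\gamma}\,d\chi(\gamma)$. The likelihood, that is, the density of $X\cap W$ with respect to the unit-rate Poisson process, is
$$L_W(x)=\mathrm E\Bigl[\exp\Bigl(\int_W(1-Z(\xi))\,d\xi\Bigr)\prod_{\xi\in x}Z(\xi)\Bigr].$$
Expanding the product and using the Slivnyak–Mecke formula gives the well-known expression (cf. [1], [27])
$$L_W(x)=L_W(\emptyset)\sum_{\mathcal B}\prod_{B\in\mathcal B}w_W(B),\qquad w_W(B)=\int M_{|B|}(K_W(c))\prod_{\xi\in B}k(\xi-c)\,dc,\tag{2}$$
where $\mathcal B$ runs over the partitions of $x$ and $|B|$ is the cardinality of $B$. Our results also hold if, as in [18], the centres are restricted to a set $W_{\rm ext}\supseteq W$.

Given $X\cap W=x$, the partition of $x$ into clusters has probabilities proportional to the terms in (2). We call it the *cluster partition*. It is obtained from a conditional draw of $\Phi$ by allocating each $\xi\in x$ independently to centre $j$ with probability $\gamma_jk(\xi-c_j)/Z(\xi)$. Thus conditional simulation of $\Phi$ provides the cluster partition, which has the advantage of being a discrete object.

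A set is *separated* if its points are at least distance 1 apart. A pair $(x,W)$ is *admissible* if $x$ is a separated set of $m$ points with rational coordinates, and $W$ is an axis-parallel cube with integer corners that contains everything within distance $m$ of $x$. *Polynomial time* means polynomial in the bit length of $(x,W)$ and the side length of $W$. The model parameters are constants. As usual, RP is the class of problems solvable in randomised polynomial time with one-sided error.

For a set $B$ of $n$ points with mean $\bar\xi$, let
$$Q(B)=\sum_{\xi\in B}\|\xi-\bar\xi\|^2=\frac1n\sum_{\{\xi,\xi'\}\subseteq B}\|\xi-\xi'\|^2 .$$

**Lemma 1.** *For any $C,c>0$, the sum $\sum_{B:\,\xi\in B\subseteq x}C^{|B|}|B|!\,e^{-cQ(B)}$ is bounded uniformly over separated sets $x\subset\mathbb R^d$ and points $\xi\in x$.*

*Proof.* Let $s\ge2$, $\xi\in B$, and $Q(B)\le s$. Then $B$ lies within distance $\sqrt{2s}$ of $\xi$, and $x$ has $O(s^{d/2})$ points there. By separation, when $n=|B|$ is large, half of the points of $B$ are at distance of order at least $n^{1/d}$ from their mean. Hence $n=O(s^{d/(d+2)})$. The sum of $C^{|B|}|B|!$ over such sets is therefore at most $\exp(O(s^{d/(d+2)}\log s))=e^{o(s)}$, which gives the result. ∎

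### 2.3. Examples

In the rest of the paper, $X$ is one of the following processes.

**Example 1.** If $\chi$ has mass $\kappa$ at a single value $\gamma$, then $X$ is a Neyman–Scott process. It is a Thomas process for the Gaussian kernel and a Matérn cluster process for the uniform kernel. Set $\lambda=\kappa e^{-\gamma}$, $\omega=\gamma$, and $\beta_n=1$.

**Example 2.** If $d\chi(\gamma)=\kappa\gamma^{-\alpha-1}e^{-\tau\gamma}\,d\gamma/\Gamma(1-\alpha)$ with $\alpha<1$ and $\kappa,\tau>0$, then $X$ is a shot noise G Cox process [5]. The case $\alpha=0$ is the Poisson–gamma model [28]. Set $\lambda=\kappa(1+\tau)^\alpha$, $\omega=1/(1+\tau)$, and $\beta_n=\Gamma(n-\alpha)/\Gamma(1-\alpha)$.

In both examples $M_n(1)=\lambda\omega^n\beta_n$, where $\beta_1=1$ and $\beta_n\le C^nn!$. The constants $\lambda_0$ and $\lambda_1$ will depend only on $d$, $k$, and, in Example 2, $\alpha$. Define
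$$w(B)=\lambda\beta_{|B|}\int_{\mathbb R^d}\prod_{\xi\in B}k(\xi-c)\,dc,\qquad\Xi(x)=\sum_{\mathcal B}\prod_{B\in\mathcal B}w(B),$$
and let $\mathrm P_x$ be the corresponding distribution on partitions. The next lemma allows us to work with $\Xi(x)$ and $\mathrm P_x$.

**Lemma 2.** *Uniformly over admissible pairs and partitions $\mathcal B$ of $x$, as $m\to\infty$,*
$$\prod_{B\in\mathcal B}w_W(B)=(1+O(e^{-m}))\,\omega^m\prod_{B\in\mathcal B}w(B).$$

*Proof.* Let $n=|B|$. The ratio $w_W(B)/(\omega^nw(B))$ is the mean of $\mathbf 1(c\in W_{\rm ext})M_n(K_W(c))/M_n(1)$ when $c$ has density proportional to $\prod_{\xi\in B}k(\xi-c)$. For the uniform kernel it equals 1 when $m\ge2$.

For the Gaussian kernel, $c$ is normal with mean $\bar\xi$ and variance $1/n$ in each coordinate. Except with probability $O(e^{-m^2/9})$ we have $\|c-\bar\xi\|\le m/2$, and then $c\in W$ and $1-K_W(c)=O(e^{-m^2/9})$. In both examples the derivative of $\log M_n$ is $O(n)$ on $[0,1]$. The ratio is therefore $1+O(e^{Cm-m^2/9})$, and there are at most $m$ blocks. ∎

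## 3. Point patterns with two phases

All patterns in this section lie in a coordinate plane of $\mathbb R^d$, and all geometric notions refer to that plane. Rectangles are closed and axis-parallel.

### 3.1. Plates and layouts

The construction uses rational lengths $\ell,p,g_1,g_2$ such that
$$\ell\ge1,\qquad(1+\sqrt3)\ell\le p\le2.8\,\ell,\qquad\ell<g_1,g_2<\sqrt2\,\ell,\qquad p-\ell-g_1=\frac aq\,p,\tag{3}$$
where $a<q$ are positive integers and $a+q$ is odd.

A *cell* is a square of side $p$. Its four *inner points* are at $(\pm\ell/2,\pm\ell/2)$ from its centre. A *plate* is a rectangular array of cells. Its points are the inner points of its cells and the midpoints of the sides shared by two cells. Its *hull* is the smallest rectangle containing these points.

Each side of each cell defines a *tile*, consisting of the two inner points next to that side and, if the side is shared, its midpoint. Tiles are thus nearly equilateral triangles, except on the boundary of the hull, where they are pairs. Number the cells $(i,j)$, starting with $(1,1)$ at the lower left. Give the left and right tiles of cell $(i,j)$ the *colour* $\operatorname{col}(T)=(-1)^{i+j}$, and give its other two tiles the opposite colour. Each point lies in exactly one tile of each colour. So a plate has two partitions into tiles of one colour.

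Let $N\ge100$ be even. A *layout* is built as follows. Choose a finite set of *sites* in $\mathbb Z^2$, and for each site $y$ place an $N\times N$ plate with centre $(N-a/q)p\,y$. By (3), hulls at adjacent sites face each other across a gap of width $g_1$, called a *seam*. Two modifications are allowed, on disjoint sets of plates.

* *Twisting.* Take $q$ horizontally consecutive plates such that the sites directly above and below them are vacant. Replace them by $2q$ plates with $N$ rows, again separated by seams of width $g_1$. Of these, $a$ have $N/2+1$ columns and the others have $N/2$. They fill the same space, because $qN+a-2q(a/q)=q(N-a/q)$.
* *Anchoring.* Take one side of a plate such that the neighbouring site on that side and the two diagonal sites next to it are vacant. For each pair tile of colour $+1$ along this side, add a copy translated outwards by $g_2$. These copies are called *anchors* and also count as tiles. Anchored plates must not be adjacent, even diagonally.

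A *rim point* is a point of a pair tile or of an anchor. A *link* is a pair of rim points directly opposite each other, either across a seam or between a plate and an anchor. Two points are *neighbours* if they lie in a common tile or form a link. The following facts are read off from (3).

* All distances are at least $\ell$.
* Two points are closer than $\sqrt2\,\ell$ if and only if they are neighbours.
* Every point has at most four neighbours and lies in at most two links.
* A set of mutual neighbours is a link or a subset of a tile.

We now normalise the weights. Let $w_2$ and $w_3$ be the values of $w$ on pair tiles and triangular tiles. Put $u_\xi=w_2^{1/2}$ at rim points, and $u_\xi=w_3^{2/3}w_2^{-1/2}$ at midpoints between two cells of the outermost ring of a plate. Put $u_\xi=w_3^{1/3}$ elsewhere. Let
$$v(B)=w(B)\Big/\prod_{\xi\in B}u_\xi .$$
A triangular tile has either one point of each kind or three points of the last kind. Hence $v(T)=1$ for every tile $T$.

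A nonempty set of points that is not a tile is called a *defect*. Under $\mathrm P_x$, the probability of a partition is proportional to the product of $v$ over its defects. Let $t_1$ and $t_2$ be the values of $v$ on links of lengths $g_1$ and $g_2$, and let $\langle B\rangle=(1+\operatorname{diam}(B)/p)^2$.

**Lemma 3.** *Let $A>0$ and $0<t<\frac12$. If $\lambda$ is small enough, depending only on $A$, $t$, $d$, $k$, and $(\beta_n)$, then the lengths in (3) can be chosen so that $|t_1-t|\le t^2$, $|t_2-\sqrt2\,t|\le t^2$, and, for every point $\xi$ of every layout,*
$$\sum_{B\ni\xi:\ B\text{ neither a tile nor a link}}v(B)e^{A\langle B\rangle}\le t^3.\tag{4}$$

*Proof.* Let $\theta_0<1$ be a small constant, fixed below. For the uniform kernel take $\ell=1.5$, $p=4.1$, and $\theta=\lambda\le\theta_0$. A triangular tile has circumradius less than 1, so $w_3>0$. Since $\sqrt2\,\ell>2$, we have $w(B)=0$ unless $B$ consists of mutual neighbours.

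For the Gaussian kernel and $n=|B|$, we have $w(B)=\lambda\beta_n'e^{-Q(B)/2}$, where $\beta_n'=\beta_n(2\pi)^{-d(n-1)/2}n^{-d/2}$. Multiplying every $w(B)$ by $e^{n\ell^2/4}$ does not change $v$. In this proof we may therefore take
$$w(B)=\theta\beta'_ne^{-E(B)},\qquad\theta=\lambda e^{\ell^2/4},\qquad E(B)=\frac1{2n}\sum_{\{\xi,\xi'\}\subseteq B}\bigl(\|\xi-\xi'\|^2-\ell^2\bigr)\ge0 .$$
Choose $\ell$ so that $\theta_0/2\le\theta\le\theta_0$. Then choose $p$ so close to $(1+\sqrt3)\ell$ that $E\le1$ on tiles. Note that $\ell\to\infty$ as $\lambda\to0$.

For both kernels, $w_2$ and $w_3$ lie in $[\theta/C,C\theta]$, and subsets of tiles have weight at most $C\theta$. Here $C$ denotes constants that depend on neither $\theta$ nor $\ell$. Hence $\theta/C\le u_\xi\le C\theta^{1/6}$. For a nonempty proper subset $B$ of a tile $T$,
$$v(B)=\frac{w(B)}{w(T)}\prod_{\xi\in T\setminus B}u_\xi\le C\theta^{1/6}.$$
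At most five such sets contain a given point, and they satisfy $\langle B\rangle\le4$. Fix $\theta_0$ so that they contribute at most $t^3/2$ to (4).

It remains to treat, for the Gaussian kernel, the sets $B$ that contain two non-neighbours. Such a set has at most $2n$ pairs of neighbours. This is at most 16 times its number of other pairs, as is seen by treating $n\le8$ and $n\ge9$ separately. The other pairs are longer, and they satisfy $\|\xi-\xi'\|^2\le2(\|\xi-\xi'\|^2-\ell^2)$. Thus $Q(B)\le68E(B)$. With $Q'=Q(B/\ell)\ge1$ we have $\langle B\rangle\le4Q'$, and so
$$v(B)e^{A\langle B\rangle}\le(C/\theta_0)^nn!\exp\bigl(-(\ell^2/68-4A)Q'\bigr).$$
By Lemma 1, applied to the layout scaled by $1/\ell$, the sum of these terms tends to 0 as $\ell\to\infty$. This proves (4).

Finally, the weight of a pair at distance $g$, divided by $w_2$, is continuous in $g$. It equals 1 at $g=\ell$. At $g=\sqrt2\,\ell$ it equals 0 for the uniform kernel and $e^{-\ell^2/4}$ for the Gaussian kernel. Since fractions $a/q$ with $a+q$ odd are dense, $g_1$ and $g_2$ can be chosen as required. ∎

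### 3.2. Contours

Fix a layout $x$. For a partition $\mathcal B$ and a tile $T$ of a plate, let $s(T)=\operatorname{col}(T)$ if $T\in\mathcal B$, and $s(T)=-\operatorname{col}(T)$ otherwise. A family of disjoint defects and a function $s$ with values $\pm1$ arise from a partition, which is then unique, if and only if the following conditions hold.

**Condition 1.** The two tiles through a point of a plate have different values of $s$ exactly when the point lies in a defect.

**Condition 2.** Every tile $T$ of a plate that meets a defect has $s(T)=-\operatorname{col}(T)$.

**Condition 3.** Every anchor has none or both of its points in defects.

*Islands and contours.* Let $R(B)$ be the smallest rectangle containing $B$, enlarged by $p$ on all sides. It always meets a hull. Group the defects of $\mathcal B$ according to the connected components of the union of their rectangles. A group $I$ is called an *island*, and $[I]$ denotes the union of its rectangles.

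An island is *small* if the smallest rectangle containing $[I]$ does not meet two opposite sides of any hull. That rectangle is then its *box*. Otherwise the island is *large*, and its *boxes* are the hulls that $[I]$ meets. The *support* of an island is the union of $[I]$, the boundaries of its boxes, and the parts of hull boundaries inside its boxes. The support is connected. Indeed, the box of a small island contains no hull, and for a large island $[I]$ meets the boundary of every hull that it meets.

Group the islands according to the connected components of the union of their supports. The set $\Gamma$ of defects in such a group is a *contour*, and the component is its support $S(\Gamma)$. Let $F(\Gamma)$ be the union of $S(\Gamma)$ and the boxes of its islands. The components of $F(\Gamma)\setminus S(\Gamma)$ are the *holes* of $\Gamma$. A hole meets no hull boundary, so it lies inside a single hull or outside all hulls.

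Let $|\Gamma|$ be the number of closed squares of a fixed grid of mesh $p$ that meet $S(\Gamma)$. There is an absolute constant $C_0$ such that
$$|\Gamma|\le C_0\sum_{B\in\Gamma}\langle B\rangle.\tag{5}$$
To see this, note that $[I]$ is connected and meets $j=O(\sum_{B\in I}\langle B\rangle)$ squares. If $I$ is small, its box has sides $O(jp)$. The box meets at most four hulls, since each of them contains one of its corners. If $I$ is large, then $j$ is at least of order $N$, because hulls have sides between $Np/3$ and $Np$. Then $[I]$ can be covered by $O(j/N)$ squares of side $Np$, so it meets $O(j/N)$ hulls, each with perimeter $O(Np)$.

Let $\Gamma$ and $\Gamma'$ have disjoint supports. Then $S(\Gamma)$ either misses $F(\Gamma')$ or lies in a hole $U$ of $\Gamma'$. In the second case $S(\Gamma)$ lies in the interior of a box of $\Gamma'$, so its diameter is smaller than that of $S(\Gamma')$. Moreover $F(\Gamma)\subset U$, because the connected set $S(\Gamma')$ neither meets the boundary of a box of $\Gamma$ nor lies inside such a box. Contours that lie in no hole of another contour are called *external*. Their sets $F(\Gamma)$ are disjoint.

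*Phases.* For each plate, consider the connected plane graph whose vertices are the tiles and whose edges are the points. A bounded face is surrounded by the four inner points of a cell, or by the eight points around a corner common to four cells. By Condition 1, an even number of these points lie in defects. These defects belong to one island, as the points lie in a square of side $p$.

The points of an island $I$ therefore form a cut in each of these graphs. In other words, there is a function $f_I$ on the tiles of the plates, with values $\pm1$, that changes exactly across the points of $I$. It is unique up to a sign on each plate.

If $y$ lies in a hull but not in $[I]$, the cells of that plate which contain $y$ contain no point of $I$. So $f_I$ has a common value on their tiles, which we denote by $f_I(y)$. It is locally constant in $y$. We fix the signs as follows.

* On plates containing no point of $I$, take $f_I=1$.
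* If $I$ is small, take $f_I=1$ outside its box. This is possible because the part of each hull outside the box is nonempty and connected.
* In the remaining case, take $f_I=1$ at a fixed tile of the plate.

By Condition 1, $s\prod_If_I$ is a constant $\sigma_\Lambda=\pm1$ on each plate $\Lambda$. We call $\sigma=(\sigma_\Lambda)$ the *phase* of $\mathcal B$. It can be computed from $\mathcal B$ in polynomial time.

Let $f_\Gamma$ be the product of the $f_I$ over the islands of $\Gamma$. It equals 1 outside $F(\Gamma)$ and is constant on each hole inside a hull. Condition 2 states that
$$\sigma_\Lambda\prod_{\Gamma'\ne\Gamma}f_{\Gamma'}(\xi)=-\operatorname{col}(T)f_\Gamma(T)\tag{6}$$
whenever $\xi$ is a point of $\Gamma$ in $\Lambda$ and $T$ is a tile containing $\xi$. For given $\Gamma$ and $\Lambda$, the left-hand side does not depend on $\xi$. Hence the right-hand side is also constant. We call it the *type* of $\Gamma$ on $\Lambda$.

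From now on, a contour means a contour of some partition. The partitions with phase $\sigma$ correspond bijectively to the collections of contours that have disjoint supports and satisfy (6). A *$\sigma$-contour* is one with type $\sigma_\Lambda$ on every plate $\Lambda$ in which it has points.

*Removing the constraint (6).* Let $v(\Gamma)=\prod_{B\in\Gamma}v(B)$. For a hole $U$ in the hull of $\Lambda$, let $\Xi^\pm(U)$ be the sum of $\prod v(\Gamma)$ over the collections of contours with disjoint supports in $U$ that satisfy (6) with $\sigma_\Lambda=\pm1$. Define
$$z(\Gamma)=v(\Gamma)\prod_U\frac{\Xi^{-\varsigma(U)}(U)}{\Xi^{\varsigma(U)}(U)},$$
where $U$ runs over the holes on which $f_\Gamma=-1$, and $\varsigma(U)$ is the type of $\Gamma$ on the plate containing $U$.

Let $\Xi(x,\sigma)$ be the contribution to $\Xi(x)$ of the partitions with phase $\sigma$. Their external contours are $\sigma$-contours. Given these, the sum over the other contours factorises over the holes, and a hole $U$ of $\Gamma$ in $\Lambda$ contributes $\Xi^{\sigma_\Lambda f_\Gamma}(U)$. Replacing $v(\Gamma)$ by $z(\Gamma)$ changes this factor to $\Xi^{\sigma_\Lambda}(U)$. Iterating inside the holes gives
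$$\Xi(x,\sigma)=\Bigl(\prod_{\xi\in x}u_\xi\Bigr)\sum\prod_\Gamma z(\Gamma),\tag{7}$$
where the sum is over all collections of $\sigma$-contours with disjoint supports. The same representation holds for $\Xi^\pm(U)$. The rewriting preserves the total weight of each set of external contours. Hence, given the phase $\sigma$, a contour $\Gamma$ occurs as an external contour with probability at most $z(\Gamma)$.

Give links *order* 1 and all other defects order 3. Let $\operatorname{ord}(\Gamma)$ be the sum of the orders of the defects of $\Gamma$.

**Lemma 4.** *There is an absolute constant $A$ with the following property. If $\varepsilon=8e^{4A}t\le1$ and the conclusions of Lemma 3 hold, then, for every grid square $\Delta$,*
$$\sum_{\Gamma:\,S(\Gamma)\cap\Delta\ne\emptyset}z(\Gamma)\,e^{2|\Gamma|}\varepsilon^{-\operatorname{ord}(\Gamma)}\le\frac19,\tag{8}$$
*where the sum is over contours of all types.*

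*Proof.* Let $\hat v(B)=v(B)e^{A\langle B\rangle}\varepsilon^{-\operatorname{ord}(B)}$. By Lemma 3, the sum of $\hat v$ over the defects containing a given point is at most $4te^{4A}/\varepsilon+t^3/\varepsilon^3\le1$. A grid square contains at most 16 points. Consider the contours whose support meets exactly a given set of $j$ squares. By (5), the sum of $v(\Gamma)\varepsilon^{-\operatorname{ord}(\Gamma)}$ over them is at most
$$e^{-Aj/C_0}\prod_B(1+\hat v(B))\le e^{(16-A/C_0)j},$$
where the product is over the defects in these squares. There are at most $(8e)^j$ connected sets of $j$ squares containing $\Delta$. So, for a large absolute constant $A$,
$$\sum_{\Gamma:\,S(\Gamma)\cap\Delta\ne\emptyset}v(\Gamma)\,e^{3|\Gamma|}\varepsilon^{-\operatorname{ord}(\Gamma)}\le\frac19.\tag{9}$$

It now suffices to prove that $z(\Gamma)\le v(\Gamma)e^{|\Gamma|}$. We use induction on the diameter of the support. Let $U$ be a hole of $\Gamma$ inside a hull. Call a contour in $U$ *near* if its support comes within distance $p$ of $S(\Gamma)$.

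Any other contour in $U$ stays in $U$ when it is translated by $(p,0)$. Before and after the translation, its points are more than $p$ from the boundary of the hull. In that region the pattern and the $u_\xi$ are periodic, while the translation reverses the colours. The translate is thus a contour of the opposite type with the same value of $z$. By the representation (7) for $U$, and since $z\ge0$,
$$\Xi^{\mp}(U)\le\Xi^{\pm}(U)\prod_{\Gamma'\text{ near, in }U}(1+z(\Gamma')).$$
Every near contour meets one of at most $9|\Gamma|$ squares. By the induction hypothesis and (9), the sum of $z(\Gamma')$ over the near contours in all the holes is at most $|\Gamma|$. This completes the induction. ∎

### 3.3. The distribution of the phase

A seam between $\Lambda$ and $\Lambda'$ is *satisfied* by $\sigma$ if, along it, the pair tiles of $\Lambda$ with colour $\sigma_\Lambda$ face those of $\Lambda'$ with colour $\sigma_{\Lambda'}$. Otherwise it is *violated*. If one plate is above the other, the seam is satisfied when $\sigma_\Lambda\sigma_{\Lambda'}=-1$. If they are side by side and the left one has $N'$ columns, it is satisfied when
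$$\sigma_\Lambda\sigma_{\Lambda'}=(-1)^{N'+1}.\tag{10}$$

**Proposition 1.** *There is $\lambda_0>0$ such that, for $\lambda\le\lambda_0$, the lengths in (3) can be chosen so that (8) holds and the following is true. There are constants $J>0$ and $h\in[\frac32J,\frac52J]$ such that, for every $N$, every layout $x$ with $\nu$ plates, and every $\sigma$,*
$$\log\Xi(x,\sigma)=\mathcal C(x)-NH(\sigma)+O(\nu),\tag{11}$$
*where*
$$H(\sigma)=J\cdot\#\{\text{violated seams}\}+h\cdot\#\{\text{anchored plates with }\sigma_\Lambda=-1\}.$$
*Here $\mathcal C(x)$ is a linear combination of the numbers of sites, pairs of adjacent sites, twists, and anchored plates, with coefficients that depend only on $N$ and the model. The constant in $O(\nu)$ is absolute.*

*Proof.* Take $A$ from Lemma 4. Let $t$ be a small absolute constant, fixed at the end of the proof, and take $\lambda_0$ from Lemma 3.

We use the following theorem of Kotecký and Preiss [14]. Consider a finite set of objects $\Gamma$ with weights $z(\Gamma)\ge0$ and a reflexive, symmetric relation of incompatibility. Suppose that functions $\psi_1,\psi_2\ge0$ satisfy, for all $\Gamma$,
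$$\sum_{\Gamma'\text{ incompatible with }\Gamma}z(\Gamma')e^{\psi_1(\Gamma')+\psi_2(\Gamma')}\le\psi_1(\Gamma).$$
Call a set $D$ of objects an *aggregate* if it is connected under incompatibility. Then the logarithm of the sum of $\prod z(\Gamma)$ over compatible sets equals $\sum_D\Psi(D)$, summed over aggregates. Here $\Psi(D)$ depends only on the weights and relations within $D$, and $\Psi(\{\Gamma\})=\log(1+z(\Gamma))$. Moreover, the sum of $|\Psi(D)|\exp(\sum_{\Gamma'\in D}\psi_2(\Gamma'))$ over the aggregates with a member incompatible with $\Gamma$ is at most $\psi_1(\Gamma)$.

By Lemma 4, this applies to (7) with $\psi_1(\Gamma)=|\Gamma|$ and $\psi_2(\Gamma)=|\Gamma|+\operatorname{ord}(\Gamma)\log(1/\varepsilon)$. We add the grid squares as objects with weight 0 and $\psi_1=1$. Define $S(D)$ as a union, and $|D|$ and $\operatorname{ord}(D)$ as sums, over the contours in $D$. Then, for every square $\Delta$,
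$$\sum_{D:\,S(D)\cap\Delta\ne\emptyset}|\Psi(D)|\,e^{|D|}\varepsilon^{-\operatorname{ord}(D)}\le1.\tag{12}$$
Let $\delta(D)$ be the diameter of $S(D)$, so that $2p\le\delta(D)\le2p|D|$.

*Corners.* Call $D$ *cornered* if $S(D)$ comes within distance $10\delta(D)$ of a corner of a hull. Cornered aggregates with $|D|=j$ meet one of $O(\nu j^2)$ squares. By (12), the sum of $|\Psi|$ over all cornered aggregates is $O(\nu)$.

*Interiors.* An aggregate whose support meets no hull boundary lies inside one hull. The sum of $\Psi$ over those inside the hull of $\Lambda$ depends only on the shape of $\Lambda$ and on $\sigma_\Lambda$. Group the aggregates for both values of $\sigma_\Lambda$ into classes of translates by $p\mathbb Z^2$. The members of a class have the same $\Psi$, and they form a rectangular array in which the types alternate. So the numbers of members of the two types differ by at most one. Every class has a cornered member. Hence the sums for $\sigma_\Lambda=1$ and $\sigma_\Lambda=-1$ differ by $O(1)$.

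*Borders.* A *border* is a seam together with its two sides, an anchored side, or one of the remaining sides, which we call free. An aggregate that meets a hull boundary and is not cornered has $\delta(D)\le Np/20$ and meets exactly one border. Around its support, the layout agrees with an infinite straight border of the same kind, which has period $2p$.

Let $\mathcal E$ be the sum of $\Psi$ over the aggregates that meet this infinite border, taking one from each class of translates by multiples of $2p$. The representatives can be chosen to meet a fixed set of $O(1)$ squares. Any finite number of them also occur in a finite layout, so (12) applies to this sum. On a border of $N'$ cells, each class has $N'/2+O(\delta(D)/p)$ members that are not cornered. The border therefore contributes $N'\mathcal E/2+O(1)$.

A translation by $p$ along the border reverses the colours, and a rotation through a right angle turns plates into plates. Consequently $\mathcal E$ has a single value for all free sides. For a seam, it depends only on whether the seam is satisfied. For an anchored side, it depends only on $\sigma_\Lambda$. Define
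$$2J=\mathcal E(\text{satisfied})-\mathcal E(\text{violated}),\qquad2h=\mathcal E(\text{anchored},+1)-\mathcal E(\text{anchored},-1).$$
All seams and anchored sides have $N$ cells, and $\sum_\xi\log u_\xi$ is additive over plates and anchors. This gives (11).

*The values of $J$ and $h$.* By (12), aggregates of order at least 3 contribute $O(\varepsilon^3)=O(t^3)$ to $\mathcal E$, with an absolute constant. The remaining aggregates consist of at most two links. A link has exactly one point in each plate that it meets, and this is an inner point. A contour has an even number of inner points in each cell. The only possibility is thus a single contour, made of the two links between two facing pair tiles.

For this contour, $f_\Gamma=-1$ only on those of the two tiles that belong to a plate. So its weight $z$ is $t_1^2$ at a seam and $t_2^2$ at an anchored side. By (6), its type on a plate is the colour of the pair tile in that plate. There is therefore one class of such $\sigma$-contours for a satisfied seam, and one for an anchored side with $\sigma_\Lambda=1$. In the other cases there is none. Hence
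$$2J=t^2+O(t^3),\qquad2h=2t^2+O(t^3),$$
and the result follows when $t$ is small enough. ∎

## 4. Conditional simulation and the likelihood

In Sections 4.1 and 4.2 we assume that $\lambda\le\lambda_0$, and we fix the lengths given by Proposition 1.

### 4.1. Algorithms that change few centres

**Proposition 2.** *Let $\lambda\le\lambda_0$, and let $x$ be a single $N\times N$ plate, so that $m=6N^2-2N$. Let $(x,W)$ be admissible, and let $\Pi$ be the distribution of $\Phi$ given $X\cap W=x$. For all large even $N$ there is an event $\mathcal A$ with $\frac13\le\Pi(\mathcal A)\le\frac23$ and the following property. If $\Phi_0$ and $\Phi_1$ both have distribution $\Pi$, and their symmetric difference has at most $r$ points, then*
$$\mathrm P(\Phi_0\in\mathcal A,\ \Phi_1\notin\mathcal A)\le m^3\exp\Bigl(-\tfrac1{50}\sqrt{m/r}\Bigr).\tag{13}$$

*Proof.* Let $\rho=Np/(20\sqrt r)$. We may assume that $\rho\ge2p$, since otherwise (13) is trivial for large $m$. Call a partition *regular* if the supports of all its contours have diameter at most $\rho$. Its islands are then small, and its blocks have diameter at most $\rho$. A partition that is not regular has an external contour with $|\Gamma|\ge\rho/(2p)$. By (8) and Lemma 2, the cluster partition fails to be regular with probability at most
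$$\epsilon_r=Cm\exp\bigl(-N/(20\sqrt r)\bigr).$$

Let $\mathcal B$ and $\mathcal B'$ be regular, and let $Y$ be a union of at most $r$ blocks taken from either of them. We claim that if they induce the same partition of $x\setminus Y$, then they have the same phase.

A block that belongs to only one of them meets $Y$ or is contained in a block that meets $Y$. So it lies within distance $\rho$ of $Y$. If an island $I$ belongs to only one of them, then $[I]$ meets $R(B)$ for such a block $B$ which is a defect. Its box therefore lies within distance $3\rho$ of $Y$. The set of locations within distance $4\rho$ of $Y$ has area at most $25\pi r\rho^2$, which is less than the area of the hull. Choose a location in the hull outside this set. On the tiles of its cell, both $s$ and $\prod_If_I$ are the same for $\mathcal B$ and $\mathcal B'$. This proves the claim.

Next we show that $\Phi$ almost determines the phase. Let $\vartheta(\Phi)=\mathrm P(\sigma=1\mid\Phi)$ and $\mathcal A=\{\vartheta>\frac12\}$. Take two conditionally independent allocations of $x$ to the centres of $\Phi$, and pass from one to the other by reallocating one point at a time. Every intermediate partition is distributed as the cluster partition. By the claim with $r=1$, the first and last phases differ with probability at most $2m\epsilon_1$. So the symmetric difference of the events $\{\sigma=1\}$ and $\{\Phi\in\mathcal A\}$ has probability
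$$\mathrm E\min(\vartheta,1-\vartheta)\le\mathrm E\,2\vartheta(1-\vartheta)\le2m\epsilon_1 .$$
Since $N$ is even, reflection in the vertical axis of the plate reverses the colours. It preserves $\mathrm P_x$ and reverses the phase of every regular partition. It follows that $\Pi(\mathcal A)\to\frac12$.

Finally, give each pair $(\xi,j)$ an independent standard exponential variable, where $j$ runs over the centres of $\Phi_0\cup\Phi_1$. In each of $\Phi_0$ and $\Phi_1$, allocate $\xi$ to the centre that minimises this variable divided by $\gamma_jk(\xi-c_j)$. Both allocations have the correct distribution. They agree outside the blocks of the at most $r$ centres that are not common to $\Phi_0$ and $\Phi_1$. The left-hand side of (13) is therefore at most $2\epsilon_r+4m\epsilon_1$. As $N\ge\sqrt{m/6}$, this gives (13). ∎

Consider a Markov chain with invariant distribution $\Pi$ that adds and deletes at most $r$ centres in total in each step. Start it from $\Pi(\cdot\mid\mathcal A)$. By (13), it remains at total variation distance at least $\frac14$ from $\Pi$ for $\exp(\frac1{50}\sqrt{m/r})/(36m^3)$ steps. This covers births, deaths, moves, splits, and merges, with arbitrary proposal distributions.

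**Corollary 1.** *In the situation of Proposition 2, suppose that such a chain is reversible and that $\|P^n(\phi,\cdot)-\Pi\|_{\rm TV}\le V(\phi)\varrho^n$ for all $n$, where $V$ is $\Pi$-integrable. Then*
$$\varrho\ge1-5m^3\exp\Bigl(-\tfrac1{50}\sqrt{m/r}\Bigr).$$

*Proof.* We may assume that the right-hand side is positive. Since $\Pi(\mathcal A)(1-\Pi(\mathcal A))\ge\frac29$, it is a lower bound for the lag-one autocorrelation of $\mathbf 1_{\mathcal A}$ in the stationary chain. By the spectral theorem and Jensen's inequality, the autocorrelation at an even lag $n$ is at least the $n$th power of that at lag one. By assumption it is also $O(\varrho^n)$. ∎

**Example 3.** For a Thomas or Matérn cluster process with $W_{\rm ext}=W$, the birth–death algorithm is $V$-uniformly ergodic by Proposition 5 of [18]. For the Thomas process, Proposition 6 of [18] gives the same for the birth–death–move algorithm. If $\lambda\le\lambda_0$ and $x$ is a large plate, Corollary 1 with $r=2$ shows that the rate in these results is within $\exp(-c\sqrt m)$ of 1.

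### 4.2. Arbitrary algorithms

The obstacle in Proposition 2 could be avoided by a global move, such as a reflection. The next result applies to all algorithms.

**Proposition 3.** *Fix a process as in Example 1 or 2, with $d\ge2$, a Gaussian or uniform kernel, and $\lambda\le\lambda_0$. Let $K>0$ and $0<\eta<1$. Suppose that a randomised polynomial-time algorithm does one of the following for every admissible pair $(x,W)$ with sufficiently many points.*

(a) *It returns a partition whose distribution is within total variation distance $1-m^{-K}$ of that of the cluster partition.*

(b) *With probability at least $\frac34$, it returns a number within $m^{1-\eta}$ of $\log L_W(x)$.*

*Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Let $\operatorname{ind}(G)$ be the largest size of an independent set in a graph $G$, and let $e(G)$ be its number of edges. For cubic planar graphs, it is NP-complete to decide whether $\operatorname{ind}(G)$ is at least a given number [16]. Such a graph can be drawn in polynomial time on a grid of polynomial size, with the edges represented by internally disjoint grid paths [22].

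Refine the grid by a constant factor and insert a detour in each path. We may then assume that the drawing is an induced subgraph of $\mathbb Z^2$, and that each vertex of $G$ has a side which can be anchored. We may also assume that each path has a straight horizontal stretch of at least $q+2$ interior sites.

Use the drawing as the set of sites, and anchor the plate at each vertex of $G$. Each seam prescribes a value of $\sigma_\Lambda\sigma_{\Lambda'}$. By (10), a twist changes the product of these values over the seams to the right of the affected plates from $(-1)^q$ to $(-1)^a=-(-1)^q$. Using at most one twist per path, we make the product along every path equal to $-1$.

The number $\nu$ of plates is polynomial in the size of $G$ and does not depend on $N$. We may assume that $G$ is large, and we take $N=2\nu^3$. Call the layout $x_G$. Since the lengths in (3) are fixed rational numbers, $x_G$ and an admissible window can be constructed in polynomial time.

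Given $\sigma$, let $V_-$ be the set of vertices of $G$ whose plates have phase $-1$. Let $e_-$ be the number of edges with both ends in $V_-$. Since $G$ is cubic, there are $e(G)-3|V_-|+2e_-$ edges whose ends have equal phases. The path of each such edge has a violated seam. Conversely, the phases of the other plates can be chosen so that these paths have exactly one violated seam and all other paths have none. With $\mu=3J-h\in[\frac12J,\frac32J]$, we obtain
$$H(\sigma)\ge Je(G)-\mu|V_-|+2Je_-\ge Je(G)-\mu(|V_-|-e_-).\tag{14}$$
Equality can be attained whenever $V_-$ is independent. Deleting one end of each edge within $V_-$ leaves an independent set of size at least $|V_-|-e_-$. Hence $\min H=Je(G)-\mu\operatorname{ind}(G)$. Summing over the $2^\nu$ phases in Proposition 1 gives
$$\log\Xi(x_G)=\mathcal C(x_G)-NJe(G)+N\mu\operatorname{ind}(G)+O(\nu).\tag{15}$$

(a) Run the algorithm on $x_G$, compute the phase of its output, and form the independent set just described. If this set does not have maximum size, then $H(\sigma)\ge\min H+\mu$ by (14). By Proposition 1 and Lemma 2, for the true cluster partition this has probability at most $e^{O(\nu)-N\mu}\le e^{-N\mu/2}$. Since $m=O(\nu N^2)$, the algorithm produces an independent set of maximum size with probability at least $m^{-K}/2$. Polynomially many repetitions find one with probability at least $\frac12$. Independence can be verified, so $\mathrm{NP}=\mathrm{RP}$.

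(b) By taking medians of repeated runs, we may assume that the boundedly many estimates below are all correct with probability at least $\frac34$. The term $m\log\omega$ from Lemma 2 has the same form as $\mathcal C(x)$, and we include it in $\mathcal C(x)$.

Let $x$ be a layout with $m$ points and $\nu'$ plates, and let $r=m^{\lceil1/\eta\rceil}$. Run the algorithm on $r$ and on $2r$ distant copies of $x$, using the same window. These patterns are layouts, and both $\mathcal C$ and $\min H$ are additive over the copies. In the difference of the two outputs, $\log L_W(\emptyset)$ cancels. Since $(2rm)^{1-\eta}\le2r$, dividing the difference by $r$ gives
$$\mathcal C(x)-N\min H+O(\nu').$$

First apply this procedure, with $N=2\nu^3$, to four layouts: one plate, two adjacent plates, one anchored plate, and one twisted row of $q$ sites. Each has $\min H=0$ and a bounded number of plates. This determines the four coefficients of $\mathcal C$ to within $O(1)$, and hence $\mathcal C(x_G)$ to within $O(\nu)$.

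Next apply it, with the same $N$, to the layouts of the graphs of the tetrahedron and the cube. This gives $N(6J-\mu)$ and $N(12J-4\mu)$, and hence $NJ$ and $N\mu$, to within $O(1)$.

Finally apply it to $x_G$. By (15), we obtain $\operatorname{ind}(G)$ with error $O(\nu/N)$, and so exactly after rounding. Thus NP-complete problems have randomised polynomial-time algorithms with bounded two-sided error. By self-reducibility of satisfiability, this implies $\mathrm{NP}=\mathrm{RP}$. ∎

**Remark 1.** By Markov's inequality, part (a) also covers perfect simulation of the cluster partition in polynomial expected time. The exponent in part (b) is essentially the best possible for the data-dependent factor $L_W(x)/L_W(\emptyset)$. Indeed, singletons have weight $\lambda$, so Lemma 1 gives
$$\lambda^m\le\Xi(x)\le\lambda^m\prod_{|B|\ge2}\bigl(1+\lambda^{-|B|}w(B)\bigr)\le\lambda^me^{Cm}.$$
An error of $O(m)$ in the logarithm is therefore attained trivially.

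### 4.3. Large values of $\lambda$

A restriction on $\lambda$ is needed in Proposition 3(a). The following argument is standard for polymer models; cf. [7].

**Proposition 4.** *There is $\lambda_1$ such that the following holds for each process in Example 1 or 2 with rational parameters and $\lambda\ge\lambda_1$. For admissible pairs, one can in randomised polynomial time sample the cluster partition with total variation error $O(1/m)$, and estimate $L_W(x)/L_W(\emptyset)$ with relative error $O(1/m)$ with probability at least $\frac34$.*

*Proof.* By Lemma 2, it suffices to treat $\mathrm P_x$ and $\Xi(x)$. The blocks with at least two points form a family of disjoint sets, with probability proportional to the product of the weights $\zeta(B)=\lambda^{-|B|}w(B)$. For $\lambda\ge1$ and both kernels, $\zeta(B)\le\lambda^{-1}C^{|B|}|B|!\,e^{-Q(B)/2}$. By Lemma 1, for large $\lambda$ and every $\xi$,
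$$\sum_{B\ni\xi,\ |B|\ge2}|B|\,\zeta(B)\,e^{Q(B)/4}\le\tfrac14.\tag{16}$$

A set $B$ is a block with probability at most $\zeta(B)$. Discarding all sets with $Q(B)>12\log m$ therefore changes $\mathrm P_x$ and $\log\Xi(x)$ by $O(m^{-2})$. By Lemma 1, the number $m'$ of remaining sets is polynomial in $m$. They can be listed by adding one point at a time, since $Q$ increases under inclusion. Their weights can be computed to any inverse polynomial accuracy. This suffices, because the derivative of $\log\Xi$ with respect to each $\zeta(B)$ lies in $[0,1]$.

Consider the chain that chooses one of the $m'$ sets $B$ uniformly and removes it if it is present. If $B$ is disjoint from the other sets present, the chain then inserts it with probability $\zeta(B)/(1+\zeta(B))$. Define the distance between two families as the sum of $|B|$ over their symmetric difference. If they differ in a single set $B_0$ and use the same random choices, then by (16) the expected change in distance is at most
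$$\frac1{m'}\Bigl(-|B_0|+\sum_{B\cap B_0\ne\emptyset}|B|\,\zeta(B)\Bigr)\le-\frac{3|B_0|}{4m'}.$$
By path coupling [6], the distance between any two families contracts in mean by a factor $1-3/(4m')$ per step. Thus $O(m'\log m)$ steps give any fixed inverse polynomial accuracy.

The same applies to every $x'\subseteq x$. The ratio $\lambda\Xi(x'\setminus\{\xi\})/\Xi(x')$ is the probability that $\{\xi\}$ is a block, which is at least $\frac34$ by (16). Estimating $m$ such ratios by sampling and multiplying them, as in [13], gives the estimate of $\Xi(x)$. ∎

## 5. Concluding remarks

If $\mathrm{NP}\ne\mathrm{RP}$, Propositions 3 and 4 show that, for admissible data, sampling the cluster partition changes from easy to hard as $\lambda$ decreases. For Neyman–Scott processes, the conditions for geometric ergodicity in [18] hold in both regimes, so they do not detect this change.

Our lower bounds concern specially constructed patterns. They do not show that the usual algorithms are slow on data generated from the model. The constant $\lambda_0$ given by the proof is very small, and we have not tried to optimise it.

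Several questions remain: (i) whether there is a single threshold between $\lambda_0$ and $\lambda_1$; (ii) whether Proposition 4 holds for Neyman–Scott processes without the separation assumption; and (iii) whether, for $d\ge3$, the exponent $\sqrt m$ in Proposition 2 can be raised to $m^{(d-1)/d}$.
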